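\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\ERM}{\mathsf{ERM}}

\begin{document}

\title{A Direct Proof of the Information-Theoretic Generalization Bound for Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In transfer learning, an algorithm is trained at least partly on a source distribution $\mu$ and tested on a target distribution $\mu'$. Wu, Manton, Aickelin and Zhu bounded its expected generalization error in terms of $D(\mu\|\mu')$ and the mutual information between its output and each training sample. We give a self-contained proof of their two-sided bound, with the same hypotheses and constants, by applying $1+u\le e^u$ to one random variable. The proof has no lemmas and invokes neither the variational formula nor the chain rule for the Kullback--Leibler (KL) divergence. It treats both domains and both signs at once. Their fast and intermediate rate bounds, originally proved separately, then follow by substitution. The exponential-moment device is classical, and our contribution is the shortened derivation.
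\end{abstract}

\section{Introduction}

The training loss of a hypothesis can misrepresent its test loss for two reasons. The hypothesis depends on the training data, and these data may come from the wrong distribution. Russo and Zou \cite{russo} and Xu and Raginsky \cite{xu} measured the first effect by mutual information, and Bu, Zou and Veeravalli \cite{bu} refined their bound by considering one sample at a time. Wu, Manton, Aickelin and Zhu \cite{wu20,wu} added the second effect. Their main theorem \cite[Theorem~1]{wu} charges $I(W;Z_i)$ for a target sample and $I(W;Z_i)+D(\mu\|\mu')$ for a source sample, where $W$ is the learned hypothesis.

The usual proof passes through a third information quantity, $D(P_{WZ_i}\|P_W\otimes\mu')$, which does not occur in the statement. The Donsker--Varadhan formula brings this quantity in, and the chain rule takes it out again. We work directly with the two log-densities that define $I(W;Z_i)$ and $D(\mu\|\mu')$, and so need neither result. This has two consequences.

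\begin{itemize}
\item[1.] The full theorem, on general spaces and for unbounded losses, follows from the definitions and one application of $1+u\le e^u$. The same calculation covers the case of no target data and the case of several sources.
\item[2.] The fast and intermediate rate bounds \cite[Theorems~3 and~4]{wu} need no argument of their own. They are the same calculation for the excess loss, at a single value of its free parameter.
\end{itemize}

Section~\ref{sec:lit} reviews the earlier proofs. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:end} concludes. The proofs are in the appendices, and Appendix~\ref{app:main} contains the entire proof of the main theorem.

\section{Literature Review}\label{sec:lit}

\subsection{Variational proofs}

The arguments of \cite{xu,bu,wu20,wu} start from the inequality
\begin{equation}\label{eq:dv}
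\E_P[f]\le D(P\|Q)+\log\E_Q[e^f],
\end{equation}
which is one half of the Donsker--Varadhan formula \cite{dv}. Its combination with a bound on the cumulant generating function is known as the transportation lemma \cite[Chapter~4]{blm}. Inequality \eqref{eq:dv} can be proved by tilting $Q$, by Jensen's inequality (a recent short account is \cite[Lemma~6]{lihe}), or by Young's inequality $st\le s\log s-s+e^t$ \cite[Chapter~1]{ane}. The last of these is a rescaled form of $1+u\le e^u$.

\subsection{Exponential inequalities}

Subtracting a log-density inside an exponential moment is an idea from PAC-Bayesian analysis; see Zhang \cite{zhang} and Catoni \cite{catoni}. The closest predecessor of our argument is that of Hellstr\"om and Durisi \cite[Theorem~1 and Corollary~1]{hd}. For a subgaussian loss and a single domain, they prove an exponential inequality for the information density of the whole sample, and then recover the bound of \cite{xu} by Jensen's inequality. Jose, Simeone and Durisi \cite{jsd} combine that method with a source-to-target log-likelihood ratio to obtain high-probability bounds for transfer meta-learning. Our random variable $U$ below is an individual-sample version of the exponents in these works.

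\subsection{Other bounds and comparisons}

Subgaussian bounds under a change of distribution have also been derived from more general theories. Masiha, Gohari, Yassaee and Aref \cite{masiha} use rate-distortion theory, while Liu, Yu, Wang and Liao \cite{liu} use a framework covering both integral probability metrics and $f$-divergences. For a single domain, Chu and Raginsky \cite{chu} use Young's inequality in Orlicz spaces to control the absolute generalization error, with larger constants. These approaches yield further results, but require more preparation than the proof through \eqref{eq:dv} and the chain rule. That proof is the simplest earlier one we know for the full theorem, and we compare ours with it in Remark~\ref{rem:compare}.

\section{Problem formulation and main results}\label{sec:main}

We use the setting of \cite{wu}. The loss $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ is measurable, and $\mu\ll\mu'$ are probability measures on $\mathcal Z$. Fix $\beta\in[0,1)$ with $\beta n$ an integer. The training samples $Z_1,\dots,Z_n$ are independent. The first $\beta n$ have law $\mu'$ and form the set $S'$, and the others have law $\mu$ and form the set $S$. An arbitrary Markov kernel $P_{W|SS'}$ produces the hypothesis $W$, whose law is $P_W$.

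Logarithms are natural. By definition, $D(P\|Q)=\E_P[\log(dP/dQ)]$ if $P\ll Q$, and $D(P\|Q)=\infty$ otherwise. Also $I(W;Z)=D(P_{WZ}\|P_W\otimes P_Z)$.

\subsection{Empirical risk and generalization error}

Give the target data total weight $\alpha\in[0,1]$, with $\alpha=0$ if $\beta=0$. The weight and the law of $Z_i$ are then
\[
(a_i,\mu_i)=
\begin{cases}
\left(\dfrac{\alpha}{\beta n},\ \mu'\right), & i\le\beta n,\\[3mm]
\left(\dfrac{1-\alpha}{(1-\beta)n},\ \mu\right), & i>\beta n.
\end{cases}
\]
Indices of weight zero are omitted throughout. The population risk, empirical risk and generalization error are
\[
L_{\mu'}(w)=\int\ell(w,z)\,\mu'(dz),\qquad
\hat L_\alpha(w)=\sum_i a_i\ell(w,Z_i),\qquad
\gen(w,S,S')=L_{\mu'}(w)-\hat L_\alpha(w),
\]
and $L_\mu$ is defined in the same way as $L_{\mu'}$. We write
\[
Q=P_W\otimes\mu',\qquad m=\E_Q[\ell],\qquad K_i=I(W;Z_i)+D(\mu_i\|\mu').
\]
Thus $K_i=I(W;Z_i)$ for a target sample and $K_i=I(W;Z_i)+D(\mu\|\mu')$ for a source sample. The mean $m$ is assumed finite, as it must be for the loss to be centered. Since $\E[L_{\mu'}(W)]=m$ and the weights sum to one,
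\begin{equation}\label{eq:linear}
\E[\gen(W,S,S')]=\sum_i a_i\bigl(m-\E[\ell(W,Z_i)]\bigr).
\end{equation}

\subsection{Upper bound on the generalization error}

The following statement is Theorem~1 of \cite{wu} when $\beta>0$, and Corollary~1 of that paper when $\beta=0$.

\begin{theorem}[Generalization error of an arbitrary algorithm]\label{thm:main}
Let $b_-<0<b_+$, and suppose that
\begin{equation}\label{eq:cgf}
\log\E_Q\bigl[e^{\lambda(\ell-m)}\bigr]\le\psi(\lambda)
\end{equation}
for all $\lambda\in(b_-,b_+)$. Then
\begin{align*}
\E[\gen(W,S,S')]&\le\sum_i a_i\,\psi_-^{*-1}(K_i),\\
-\E[\gen(W,S,S')]&\le\sum_i a_i\,\psi_+^{*-1}(K_i),
\end{align*}
where
\[
\psi_-^{*-1}(x)=\inf_{b_-<\lambda<0}\frac{x+\psi(\lambda)}{|\lambda|},
\qquad
\psi_+^{*-1}(x)=\inf_{0<\lambda<b_+}\frac{x+\psi(\lambda)}{\lambda}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its idea is to subtract from $\lambda(\ell-m)-\psi(\lambda)$ the two log-densities whose means add up to $K_i$. The mean of the resulting variable is what we want to bound. In its exponential moment the densities cancel, and what remains is at most one by \eqref{eq:cgf}.

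\begin{remark}[Comparison with the earlier proof]\label{rem:compare}
Written out without citations, the variational proof establishes \eqref{eq:dv}, establishes the identity $D(P_{WZ_i}\|Q)=K_i$, and combines both with \eqref{eq:cgf}. The single line \eqref{eq:line} replaces these three steps. It needs no tilted measure, intermediate divergence or appeal to Jensen's inequality, and it also supplies the required integrability. The final optimization and averaging are common to both proofs. The earlier proof is already short, and both rest on the convexity of the exponential and the multiplication of densities. The saving lies in the removal of intermediate results, and we do not claim a new principle.
\end{remark}

\begin{remark}[Several sources]
The proof uses neither the independence of the samples nor the particular values of $a_i$ and $\mu_i$. Theorem~\ref{thm:main} therefore holds for any nonnegative weights summing to one and any marginal laws $\mu_i$.
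\end{remark}

\subsection{Upper bound on the excess risk of ERM}

Let $w^*$ minimize $L_{\mu'}$, and let $W_\ERM$ minimize $\hat L_\alpha$ (empirical risk minimization). Put
\[
R_{\mu'}(w)=L_{\mu'}(w)-L_{\mu'}(w^*),\qquad
d_{\mathcal W}(\mu,\mu')=\sup_w|L_\mu(w)-L_{\mu'}(w)|.
\]
A quadratic $\psi$ gives Corollary~2 and Theorem~2 of \cite{wu}.

\begin{corollary}[Subgaussian losses]\label{cor:sub}
If \eqref{eq:cgf} holds on $\mathbb R$ with $\psi(\lambda)=\sigma^2\lambda^2/2$ for some $\sigma>0$, then
\[
\bigl|\E[\gen(W,S,S')]\bigr|\le\sum_i a_i\sqrt{2\sigma^2K_i}.
\]
If in addition $W=W_\ERM$, then
\[
\E[R_{\mu'}(W)]\le\sum_i a_i\sqrt{2\sigma^2K_i}+(1-\alpha)\,d_{\mathcal W}(\mu,\mu').
\]
\end{corollary}

The deduction is the one in \cite{wu}, and is included in Appendix~\ref{app:sub}.

\subsection{Fast rate upper bound on the excess risk}

Define the excess loss and its empirical average by
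\[
r(w,z)=\ell(w,z)-\ell(w^*,z),\qquad \hat R_\alpha(w)=\sum_i a_i\,r(w,Z_i).
\]
Wu et al.\ \cite{wu,wufast} obtain faster rates under variants of the central condition of van Erven et al.\ \cite{erven}. Both of their variants have the form \eqref{eq:central} below.

\begin{corollary}[Fast and intermediate rates]\label{cor:fast}
Let $\eta>0$, $0<c\le1$ and $\epsilon\ge0$ satisfy
\begin{equation}\label{eq:central}
\log\E_Q[e^{-\eta r}]\le-c\eta\,\E_Q[r]+\eta\epsilon.
\end{equation}
Then for every $0<\eta'\le\eta$,
\[
\E[R_{\mu'}(W)]\le\frac1c\,\E[\hat R_\alpha(W)]+\frac1{c\eta'}\sum_i a_iK_i+\frac\epsilon c,
\]
where the right side is read as $+\infty$ if some $K_i$ is infinite. For $W=W_\ERM$, the first term on the right may be dropped.
\end{corollary}

The proof is in Appendix~\ref{app:fast}. Taking $\epsilon=0$ gives the bound under the $(\eta,c)$-central condition \cite[Theorem~3]{wu}. Taking $\eta=v(\epsilon)$ gives the bound under the $(v,c)$-central condition \cite[Theorem~4]{wu}. For a general algorithm, those two statements print $W_\ERM$ on the left, but their proofs concern the output $W$, as here.

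\section{Examples}\label{sec:ex}

The first example shows that the one inequality used in the proof is itself a limiting case of the theorem.

\begin{example}[A constant hypothesis]
Let $W$ be constant, let $\mu=\mu'=\mathrm{Ber}(t)$ with $0<t<1$, and let $\ell(w,z)=z$. Take for $\psi$ the exact cumulant generating function, $\psi(\lambda)=\log(1+t(e^\lambda-1))-t\lambda$. The expected generalization error and every $K_i$ vanish, so Theorem~\ref{thm:main} says that $\psi(\lambda)\ge0$. Dividing by $t$ and letting $t\to0$ gives $1+\lambda\le e^\lambda$.
\end{example}

The second shows that the bound can be exact when both information terms are positive.

\begin{example}[Bernoulli transfer]
Take $n=1$, $\alpha=\beta=0$, $\mu'=\mathrm{Ber}(1/2)$ and $\ell(w,z)=\mathbf 1\{w\ne z\}$. Let $W\sim\mathrm{Ber}(1/4)$, and obtain $Z_1$ by flipping $W$ independently with probability $1/4$. This joint law determines an algorithm $P_{W|Z_1}$ with source $\mu=\mathrm{Ber}(3/8)$, and both $I(W;Z_1)$ and $D(\mu\|\mu')$ are positive. Here $m=1/2$, and we may take $\psi(\lambda)=\log\cosh(\lambda/2)$.

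At $\lambda=-\log3$, the functions $dP_{WZ_1}/dQ$ and $e^{\lambda(\ell-m)-\psi(\lambda)}$ both equal $3/2$ on $\{w=z\}$ and $1/2$ elsewhere. The variable $U$ of Appendix~\ref{app:main} is therefore zero, and both sides of the first bound in Theorem~\ref{thm:main} equal $1/4$.
\end{example}

\section{Concluding remarks}\label{sec:end}

Dependence on the data and the change of domain each contribute one factor to the density of $(W,Z_i)$ with respect to $P_W\otimes\mu'$. Cancelling both factors in one exponential moment proves the transfer learning bound. Optimizing the free parameter for the loss gives the generalization bounds, while fixing it for the excess loss gives the fast rates.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If some $K_i$ is infinite, both bounds are $+\infty$. Otherwise fix $i$ and let
\[
p=\frac{dP_{WZ_i}}{d(P_W\otimes\mu_i)},\qquad q=\frac{d\mu_i}{d\mu'},
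\]
so that $(W,Z_i)$ has density $p(w,z)q(z)$ with respect to $Q$. By definition, $\log p(W,Z_i)$ and $\log q(Z_i)$ have the finite means $I(W;Z_i)$ and $D(\mu_i\|\mu')$. For nonzero $\lambda\in(b_-,b_+)$ with $\psi(\lambda)<\infty$, set
\[
U=\lambda\bigl(\ell(W,Z_i)-m\bigr)-\psi(\lambda)-\log p(W,Z_i)-\log q(Z_i).
\]
By $1+u\le e^u$ and \eqref{eq:cgf},
\begin{equation}\label{eq:line}
1+\E[U]\le\E[e^U]=\int_{\{pq>0\}}e^{\lambda(\ell-m)-\psi(\lambda)}\,dQ\le1.
\end{equation}
The mean of $U$ exists because $U$ lies below the integrable variable $e^U-1$. Thus $\E[U]\le0$, that is,
\begin{equation}\label{eq:key}
\lambda\bigl(\E[\ell(W,Z_i)]-m\bigr)\le K_i+\psi(\lambda).
\end{equation}
Divide by $|\lambda|$, take the infimum over negative or over positive $\lambda$, and sum with the weights $a_i$. By \eqref{eq:linear}, these two choices give the two bounds.
\end{proof}

\section{Proof of Corollary~\ref{cor:sub}}\label{app:sub}

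\begin{proof}
The first claim follows from $\inf_{\lambda>0}(x/\lambda+\sigma^2\lambda/2)=\sqrt{2\sigma^2x}$. For the second, add the bound on $\E[\gen(W_\ERM,S,S')]$ to
\[
\E[\hat L_\alpha(W_\ERM)]-L_{\mu'}(w^*)
\le\E[\hat L_\alpha(w^*)]-L_{\mu'}(w^*)
=(1-\alpha)\bigl(L_\mu(w^*)-L_{\mu'}(w^*)\bigr),
\]
and bound the last difference by $d_{\mathcal W}(\mu,\mu')$.
\end{proof}

\section{Proof of Corollary~\ref{cor:fast}}\label{app:fast}

\begin{proof}
Assume that every $K_i$ is finite, and put $\rho=\E_Q[r]=\E[R_{\mu'}(W)]$. The derivation of \eqref{eq:key} uses \eqref{eq:cgf} only at the chosen $\lambda$, and does not use the sign of $\ell$. By \eqref{eq:central}, it therefore applies with $(r,\rho)$ in place of $(\ell,m)$, with $\lambda=-\eta$ and with $\psi(-\eta)=\eta(1-c)\rho+\eta\epsilon$. After division by $\eta$, it reads
\[
c\rho\le\E[r(W,Z_i)]+\frac{K_i}{\eta}+\epsilon.
\]
Use $K_i/\eta\le K_i/\eta'$, sum with the weights $a_i$, and divide by $c$. Finally, $\hat R_\alpha(W_\ERM)\le0$ because $W_\ERM$ minimizes $\hat L_\alpha$.
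\end{proof}

\begin{thebibliography}{99}

\bibitem{russo} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.

\bibitem{xu} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Proc. NeurIPS}, 2017.

\bibitem{bu} Y. Bu, S. Zou, and V. V. Veeravalli, ``Tightening mutual information-based bounds on generalization error,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020.

\bibitem{wu20} X. Wu, J. H. Manton, U. Aickelin, and J. Zhu, ``Information-theoretic analysis for transfer learning,'' in \emph{Proc. IEEE ISIT}, 2020, arXiv:2005.08697.

\bibitem{wu} X. Wu, J. H. Manton, U. Aickelin, and J. Zhu, ``On the generalization for transfer learning: An information-theoretic analysis,'' arXiv:2207.05377. Theorem numbers refer to the version with this title.

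\bibitem{dv} M. D. Donsker and S. R. S. Varadhan, ``Asymptotic evaluation of certain Markov process expectations for large time, I,'' \emph{Comm. Pure Appl. Math.}, vol.~28, 1975.

\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{lihe} B. Li and H. He, ``On the generalization of knowledge distillation: An information-theoretic view,'' arXiv:2605.13143, 2026.

\bibitem{ane} C. An\'e, S. Blach\`ere, D. Chafa\"{\i}, P. Foug\`eres, I. Gentil, F. Malrieu, C. Roberto, and G. Scheffer, \emph{Sur les in\'egalit\'es de Sobolev logarithmiques}. Soci\'et\'e Math\'ematique de France, 2000.

\bibitem{zhang} T. Zhang, ``Information-theoretic upper and lower bounds for statistical estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{catoni} O. Catoni, \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics, 2007.

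\bibitem{hd} F. Hellstr\"om and G. Durisi, ``Generalization bounds via information density and conditional information density,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020, arXiv:2005.08044.

\bibitem{jsd} S. T. Jose, O. Simeone, and G. Durisi, ``Transfer meta-learning: Information-theoretic bounds and information meta-risk minimization,'' arXiv:2011.02872, 2020.

\bibitem{masiha} S. Masiha, A. Gohari, M. H. Yassaee, and M. R. Aref, ``Learning under distribution mismatch and model misspecification,'' arXiv:2102.05695, 2021.

\bibitem{liu} W. Liu, G. Yu, L. Wang, and R. Liao, ``An information-theoretic framework for out-of-distribution generalization with applications to stochastic gradient Langevin dynamics,'' arXiv:2403.19895, 2024.

\bibitem{chu} Y. Chu and M. Raginsky, ``A unified framework for information-theoretic generalization bounds,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2305.11042.

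\bibitem{wufast} X. Wu, J. H. Manton, U. Aickelin, and J. Zhu, ``Fast rate information-theoretic bounds on generalization errors,'' arXiv:2303.14658, 2023.

\bibitem{erven} T. van Erven, P. D. Gr\"unwald, N. A. Mehta, M. D. Reid, and R. C. Williamson, ``Fast rates in statistical and online learning,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.

\end{thebibliography}

\end{document}
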